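\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gcyc}{\gamma_{\mathrm{cyc}}}
\newcommand{\gcut}{\gamma_{\mathrm{cut}}}

\title{\bf Sharp Growth Conditions for Fully Asynchronous Push-Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast communication outages may grow before robust asynchronous push-sum stops computing the average. If $\Lambda_k$ is a nondecreasing bound on the length of the $k$th group of $n$ intercommunication intervals, convergence is guaranteed on all strongly connected graphs with $n$ nodes if and only if $\sum_k 2^{-\Lambda_k/2}=\infty$. This raises the admissible growth from $\ln k/(6\ln n)$ to $2\log_2 k$. We also find the exact condition for each undirected network.
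\end{abstract}

\section{Introduction}

Suppose that $n$ agents want to compute the average of their initial values, using one-way links that may drop messages and without a common clock. Over reliable links the average can be computed by push-sum \cite{kempe,benezit}. Hadjicostis et al.\ \cite{running} made push-sum robust to message losses by transmitting running sums, and Bof et al.\ \cite{bof} treated the case in which one agent wakes up at a time.

Olshevsky, Paschalidis and Spiridonoff \cite{ops} allowed any set of agents to wake up, and allowed outages to become longer and longer. They divide time into blocks in which every link succeeds at least once, and write $\lambda_k$ for the total length of the $k$th group of $n$ blocks. Their main theorem gives convergence to the average if, for some $T\ge0$ and all large $k$,
\begin{equation}\label{eq:old}
\lambda_k\le \frac{\ln(k+T)}{6\ln n}.
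\end{equation}
They leave the improvement of this bound as a direction for further work. Later analyses of the running-sum method cover bounded outages together with delays \cite{sop}, and give exact rates under stationary random losses \cite{gs}. Neither covers arbitrary schedules with growing outages.

For ordinary consensus, growing delays or intercommunication intervals can prevent agreement \cite[Chapter 7]{bt}, \cite{moreau}, while sufficiently slow logarithmic growth is harmless \cite{lorenz}. For push-sum without losses, Rezaeinia et al.\ \cite{rez} obtain convergence from a condition of the form $\sum_k n^{-\lambda_k}=\infty$, provided that the weights are infinitely often bounded away from zero. The sufficient conditions of \cite{ops,lorenz,rez} all come from the smallest positive entry of a product of matrices, which for push-sum costs a factor $n$ per iteration.

We show that the true worst-case cost is a factor $\sqrt2$ per iteration. For the algorithm and the model of \cite{ops}, a nondecreasing bound $\lambda_k\le\Lambda_k$ guarantees convergence on all strongly connected graphs with $n$ nodes if and only if
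\[
\sum_{k}2^{-\Lambda_k/2}=\infty .
\]
Thus the right side of \eqref{eq:old} can be multiplied by $12\log_2 n$, and by no larger constant. The directed ring is a worst network. We also give the exact condition for every undirected network, and for a class of directed networks that includes rings and tori.

The proof follows the mass lying above and below a fixed level. The picture of a nonergodic chain as a collection of streams that stay apart goes back to Blackwell \cite{blackwell}. We show that here the two streams can stay apart only by chasing each other around cycles, and that each lap destroys a definite amount of both. High degrees would make this amount small, but they also force short cycles, by known results on the Caccetta--H\"aggkvist conjecture \cite{ch,cs}.

Section \ref{sec:problem} fixes the notation and recalls the algorithm. Section \ref{sec:conv} proves a graph-dependent condition for convergence, and Section \ref{sec:non} constructs schedules on which convergence fails. Section \ref{sec:sharp} combines the two into the main theorems, and Section \ref{sec:end} concludes.

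\section{Problem Formulation}\label{sec:problem}

\subsection{Notations and Definitions}

Throughout, $\G=(\N,\E)$ is a strongly connected directed graph with $n\ge2$ nodes and no self-loops. Node $i$ has out-degree $d_i$, the smallest out-degree is $d_{\min}$, and $\alpha=1/n$. We call $\G$ \emph{undirected} if the reverse of every link is a link. The two directions may still fail separately.

A walk $W$ is a sequence of consecutive links, $|W|$ is its length, and $WW'$ is $W$ followed by $W'$. Cycles are directed and simple, and may have length two. A family of cycles \emph{connects} a nonempty set $U\subseteq\N$ if $U$ lies in one component of the graph on $\N$ formed by the links of these cycles. A single node is connected by every family, including the empty one.

Let $\mathbf A$ be the column stochastic matrix with $A_{ji}=1/(d_i+1)$ if $j=i$ or $(i,j)\in\E$, and $A_{ji}=0$ otherwise. For nonempty $U\subseteq\N$, let $\mathbf A_U$ be its principal submatrix on $U$, and let $\rho(U)\in[\alpha,1]$ be the spectral radius of $\mathbf A_U$. For $2\le g\le n$, let $\rho_g$ be the largest value of $\rho(U)$ over the sets $U$ connected by the cycles of length less than $g$. Define
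\begin{equation}\label{eq:gamma}
\gcyc=\min_{2\le g\le n}\rho_g^{\,g/2},
\qquad
\gcut=\min_{\emptyset\ne S\subsetneq\N}\max\{\rho(S),\rho(\N\setminus S)\}.
\end{equation}
Both numbers lie in $(0,1)$, the first because $\rho_2=1/(d_{\min}+1)$ and the second because $\mathbf A$ is irreducible.

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, entrywise for vectors.

\subsection{Problem Formulation}

Agent $i$ starts with a number $x_i^0$ and seeks $\bar x=\frac1n\sum_j x_j^0$. Algorithm \ref{alg} is the algorithm of \cite{ops}. Iteration $t$ leads from time $t$ to time $t+1$, and $\E^t$ is the set of links that deliver a message in this iteration. A link can deliver only when its sender is awake. A \emph{schedule} specifies the awake nodes and the set $\E^t$ for all $t\ge0$.

\begin{algorithm}[ht]
\caption{Robust Asynchronous Push-Sum \cite{ops}}\label{alg}
\begin{algorithmic}[1]
\STATE Node $i$ stores $(x_i,y_i)=(x_i^0,1)$, $\mathbf s_i=(0,0)$, and $\mathbf r_{ij}=(0,0)$ for each $(j,i)\in\E$.
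\FOR{$t=0,1,2,\dots$}
\STATE Each awake node $i$ sets $(x_i,y_i)\leftarrow(x_i,y_i)/(d_i+1)$, then $\mathbf s_i\leftarrow\mathbf s_i+(x_i,y_i)$, and broadcasts $\mathbf s_i$.
\STATE For each $(j,i)\in\E^t$, node $i$ sets $(x_i,y_i)\leftarrow(x_i,y_i)+\mathbf s_j-\mathbf r_{ij}$, then $\mathbf r_{ij}\leftarrow\mathbf s_j$.
\STATE The estimate of node $i$ is $z_i^{t+1}=x_i/y_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All schedules are subject to the connectivity assumption of \cite{ops}.

\begin{assumption}\label{as}
There are positive integers $b_1,b_2,\dots$, with partial sums $\mu_j=b_1+\dots+b_j$ and $\mu_0=0$, such that every link delivers in at least one iteration of each block $[\mu_{j-1},\mu_j)$.
\end{assumption}

Put $\lambda_k=\mu_{kn}-\mu_{(k-1)n}$. An \emph{envelope} is a nondecreasing real sequence $\Lambda=(\Lambda_k)_{k\ge1}$. We say that $\G$ \emph{tolerates} $\Lambda$ if $z_i^t\to\bar x$ for all $i$, for all initial values, and for all schedules that satisfy Assumption \ref{as} with $\lambda_k\le\Lambda_k$ for all large $k$. The problem is to decide which envelopes are tolerated.

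We use the buffer representation of \cite{running,ops}. Link $(i,j)$ holds the undelivered pair $\mathbf s_i-\mathbf r_{ji}$. Nodes and links are both called \emph{states}; there are at most $n^2$ of them. Let $\bm\phi_x^t$ and $\bm\phi_y^t$ be the vectors of $x$-mass and $y$-mass over all states. In iteration $t$ both are multiplied by the same column stochastic matrix $\mathbf M^t$, which is the transition matrix of the following random \emph{token}.
\begin{itemize}
\item At a sleeping node, the token stays.
\item At an awake node $i$, it stays or picks one of the outgoing links, each option having probability $1/(d_i+1)$. If it picks $(i,j)$, it moves to $j$ when $(i,j)\in\E^t$, and to the state $(i,j)$ otherwise.
\item At a link $(i,j)$, it moves to $j$ when $(i,j)\in\E^t$, and stays otherwise.
\end{itemize}
We write $\pi(\zeta,s;\xi,t)$ for the probability that a token in state $\zeta$ at time $s$ is in state $\xi$ at time $t$.

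\section{Convergence}\label{sec:conv}

The result of this section is the following sufficient condition.

\begin{proposition}\label{prop:conv}
Let $\gamma=\gcyc$, or let $\G$ be undirected and $\gamma=\gcut$. Then $\G$ tolerates every envelope with $\sum_k\gamma^{\Lambda_k/n}=\infty$.
\end{proposition}

The proof needs some definitions and five lemmas. Fix a schedule and any real solution of $\mathbf w^{t+1}=\mathbf M^t\mathbf w^t$. Let $P^t=\|(\mathbf w^t)^+\|_1$ and $Q^t=\|(\mathbf w^t)^-\|_1$. The difference $P^t-Q^t$ is constant, and for $s\le t$ we call
\[
\Delta(s,t)=P^s-P^t=Q^s-Q^t
\]
the \emph{cancellation} during $[s,t]$.

For a link $e$ and a walk $W=e_1\cdots e_l$, define
\[
F_e(t)=1+\min\{s\ge t: e\in\E^s\},\qquad
F_W=F_{e_l}\circ\dots\circ F_{e_1},\qquad
\Phi(t)=\max_{e\in\E}F_e(t).
\]
These maps are nondecreasing. Writing $\Phi^l$ for the $l$-fold iterate, we have $F_W\le\Phi^{|W|}$ and $\Phi(\mu_j)\le\mu_{j+1}$. Moreover,
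\begin{equation}\label{eq:merge}
s\le t<F_e(s)\quad\Longrightarrow\quad F_e(t)=F_e(s).
\end{equation}

A nonempty walk \emph{from a link} $e$ is a walk whose first link is $e$. From every state we also allow the empty walk, which ends at that state and has $F_W(t)=t$. If $W$ is a walk from $\zeta$ that ends at $\xi$, then
\begin{equation}\label{eq:walk}
\pi(\zeta,t;\xi,F_W(t))\ge\alpha^{|W|}.
\end{equation}
Indeed, at each node the token picks the next link of $W$ at the first wake-up with probability at least $\alpha$, and then waits for that link to deliver. The bound does not depend on how long the waiting takes.

A pair $(\xi,t)$ is a \emph{mark} of sign $\sigma\in\{+,-\}$ and \emph{depth} $D$ if $\sigma w_{\xi'}^{F_W(t)}>0$ for every walk $W$ from $\xi$ with $|W|\le D$, where $\xi'$ is the end of $W$. A mark of depth $D$ also has every smaller depth. \emph{Pushing} it along such a walk gives the mark $(\xi',F_W(t))$, of the same sign and of depth $D-|W|$. When the state is understood, we identify a mark with its time.

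\begin{lemma}\label{lem:transport}
For $s\le t$ we have $\Delta(s,t)\ge0$, and for either sign $\sigma$,
\begin{equation}\label{eq:transport}
(\sigma w_\xi^t)^+\ge\pi(\zeta,s;\xi,t)\,(\sigma w_\zeta^s)^+-\Delta(s,t).
\end{equation}
Consequently, $(\xi,t)$ is a mark of sign $\sigma$ and depth $D$ whenever
\begin{equation}\label{eq:depth}
\alpha^D\,\pi(\zeta,s;\xi,t)\,(\sigma w_\zeta^s)^+>\Delta(s,\Phi^D(t)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf p$ and $\mathbf q$ be the images of $(\mathbf w^s)^+$ and $(\mathbf w^s)^-$ under $\mathbf M^{t-1}\cdots\mathbf M^s$. Then $(\mathbf w^t)^+=\mathbf p-\min\{\mathbf p,\mathbf q\}$ and $(\mathbf w^t)^-=\mathbf q-\min\{\mathbf p,\mathbf q\}$. Hence the entries of the nonnegative vector $\min\{\mathbf p,\mathbf q\}$ sum to $\Delta(s,t)$, which gives \eqref{eq:transport}. For the last claim, apply \eqref{eq:transport} from $(\zeta,s)$ to the end of each walk from $\xi$ of length at most $D$, and use \eqref{eq:walk}.
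\end{proof}

The next lemma says that marks of opposite signs cannot overtake each other, and that sign changes at one node force deliveries on all links.

\begin{lemma}\label{lem:order}
Let $v$ be a node.
\begin{itemize}
\item[(a)] Let $W$ be a walk from $v$, and let $s<t$ be marks at $v$ of opposite signs and depth $|W|$. Then $F_W(s)<F_W(t)$. If $W$ is a single link, then also $F_W(s)\le t$.
\item[(b)] If $a_0<\dots<a_n$ are marks at $v$ of alternating signs and depth $n$, then $\Phi(a_0)\le a_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $F_W(s)\le F_W(t)$, and equality would give one entry of $\mathbf w$ both signs. The second claim follows from \eqref{eq:merge}.

(b) We show by induction on $l$ that alternating marks $a_0<\dots<a_l$ of depth $l$ at a node satisfy $F_W(a_0)\le a_l$ for every walk $W$ of length $l$ from that node. This is trivial for $l=0$. If $W=eW'$, then by (a) the marks $F_e(a_0)<\dots<F_e(a_{l-1})$ alternate and have depth $l-1$. Hence $F_W(a_0)\le F_e(a_{l-1})\le a_l$. Finally, every link $e$ is the last link of a walk $W$ from $v$ with $|W|\le n$, so $F_e(a_0)\le F_W(a_0)\le a_n$.
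\end{proof}

Let $C$ be a closed walk based at $v$. A \emph{chase} of depth $D$ on $C$ is a pair of marks $a_0,a_1$ at $v$, of opposite signs and depth $D$, such that
\[
a_0<a_1<F_C(a_0).
\]
It \emph{starts} at $a_0$, and its \emph{trace} is the sequence given by $a_{r+2}=F_C(a_r)$. A cycle \emph{carries} a chase if there is a chase on it for some choice of base node.

Suppose that $C$ is a cycle and that the chase has depth $D+nq$, where $D\ge n$. By Lemma \ref{lem:order}, $a_0<\dots<a_q$ are alternating marks of depth $D$, and for indices up to $q$,
\begin{equation}\label{eq:trace}
\Phi^l(a_r)\le a_{r+nl},\qquad a_r\le\Phi^{\lceil r/2\rceil|C|}(a_0).
\end{equation}

For $U\subseteq\N$, let $\widehat U$ consist of the nodes of $U$ and the links with both ends in $U$.

\begin{lemma}\label{lem:chase}
Let a family $\mathcal C$ of cycles connect $U$, and let $D\ge2n^2$. Suppose that $(u,t)$ and $(\xi,t)$, with $u\in U$ and $\xi\in\widehat U$, are marks of opposite signs and depth $D+2n^3$. Then some cycle of $\mathcal C$ carries a chase of depth $D$ that starts in $[t,\Phi^{2n^3}(t)]$.
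\end{lemma}

\begin{proof}
Since $\xi\ne u$, we have $|U|\ge2$. Choose cycles $C_1,\dots,C_p\in\mathcal C$, with $p\le n-1$, that cover $U$ and are such that each one after the first meets an earlier one. Let $Z_1=C_1$, and obtain the closed walk $Z_q$ by inserting $C_q$ into $Z_{q-1}$ at a common node. Then $Z=Z_p$ visits all of $U$ and $|Z|\le n^2$. Take $u$ as its base.

We first find a chase on $ZZ$. If $\xi$ is a node $j$, put $t'=t$ and write $ZZ=W_1W_2$ with $W_1$ ending at $j$. If $\xi=(i,j)$, put $t'=F_\xi(t)$, and choose this decomposition so that in addition a prefix $W_0$ of $W_1$ ends at $i$. In the second case $t'\le F_{W_0}(t)$. Otherwise, by \eqref{eq:merge}, pushing $(u,t)$ along $W_0\xi$ would give $w_j^{t'}$ both signs. In both cases, therefore, $t\le t'\le F_{W_1}(t)$, and
\[
t\le F_{W_2}(t')\le F_{ZZ}(t).
\]
These are marks at $u$ of alternating signs, so the inequalities are strict and we have a chase on $ZZ$.

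Two operations can be applied to a chase $(a_0,a_1)$ on a closed walk $VV'$.
\begin{itemize}
\item \emph{Rotation.} If the depth is at least $2|VV'|$, then $(F_V(a_0),F_V(a_1))$ is a chase on $V'V$, by Lemma \ref{lem:order}(a).
\item \emph{Splitting.} Suppose that $V$ and $V'$ are closed. The marks $a_1$ and $F_V(a_0)$ have opposite signs, so they differ. If $a_1<F_V(a_0)$, then $(a_0,a_1)$ is a chase on $V$. Otherwise $(F_V(a_0),a_1)$ is a chase on $V'$.
\end{itemize}
One splitting gives a chase on $Z_p$. From a chase on $Z_q$ with $q\ge2$, a rotation and a splitting give a chase on $C_q$ or on $Z_{q-1}$. We thus reach a chase on one of the cycles. Each of its marks comes from one of the two original marks by pushing along at most $(2n^2+1)+n^2+2n^2(n-2)\le2n^3$ links. Hence the depth never falls below $D$, which justifies the operations, and the starting time is as claimed.
\end{proof}

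\begin{lemma}\label{lem:wait}
Every nonempty $U\subseteq\N$ contains a node $u$ with the following property. For all $s\le t$ there is $\xi\in\widehat U$ with $\pi(u,s;\xi,t)\ge\alpha^2\rho(U)^{t-s}$.
\end{lemma}

\begin{proof}
Let $\bm\psi\ge0$ be a left eigenvector of $\mathbf A_U$ for $\rho(U)$, scaled so that its largest entry is $\psi_u=1$. Extend it by $\psi_{(i,j)}=\psi_j$ on the links of $\widehat U$, and by zero outside $\widehat U$. One step of the token multiplies the expected value of $\psi$ by $\rho(U)$ from an awake node of $U$, and preserves it from every other state of $\widehat U$. Hence $\bm\psi^T\mathbf M^t\ge\rho(U)\bm\psi^T$ for all $t$. It follows that $\sum_{\xi\in\widehat U}\pi(u,s;\xi,t)\ge\rho(U)^{t-s}$, and this sum has at most $n^2$ terms.
\end{proof}

We come to the main estimate, a lower bound on the cancellation in a window of time.

\begin{lemma}\label{lem:window}
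Let $\gamma$ be as in Proposition \ref{prop:conv}, and put $\eta=\ln(1/\gamma)/(4\ln n)$. There are $c,b_0>0$, depending only on $\G$, for which the following holds. Let $b\ge b_0$ and $H=\lfloor\eta b\rfloor$. Let $T_0$ be a time and $T_j=\Phi^j(T_0)$. Suppose that
\begin{equation}\label{eq:timing}
T_{j+l}-T_j\le(l+2n)b\qquad\text{for all } j,l\ge0 \text{ with } j+l\le2H,
\end{equation}
and that $P=P^{T_0}$ and $Q=Q^{T_0}$ satisfy $0<P\le Q$. Then
\begin{equation}\label{eq:window}
\Delta(T_0,T_{2H})\ge\min\bigl\{\gamma^{b/2}P,\ c\,b\,\gamma^{b}\sqrt{PQ}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(T_0,T_{2H})$, and assume $\Delta<\gamma^{b/2}P$. By the choice of $\eta$, this gives $\Delta<\alpha^{2H}P$. Let $\nu$ be the number of cycles of $\G$, and set
\[
m=n^2+2,\quad \kappa=\alpha^{nm+3},\quad D_0=n+nm,\quad D_1=D_0+2n^3,\quad
L=\Bigl\lfloor\frac{H}{10n^2\nu}\Bigr\rfloor .
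\]
Note that $D_0\ge2n^2$. In this proof, implied constants depend only on $\G$, and $b_0$ is so large that $H$ and $L$ exceed every such constant that occurs. Put $P_+=P$ and $P_-=Q$.

Call $(\xi,t)$ \emph{heavy} of sign $\sigma$ if $T_0\le t\le T_H$ and $\sigma w_\xi^t\ge\kappa P_\sigma$. Since $\alpha^H\kappa P\ge\alpha^{2H}P>\Delta$, condition \eqref{eq:depth} shows that a heavy pair is a mark of depth $H$.

At any time $t\in[T_0,T_H]$ and for either sign $\sigma$, some state $\zeta$ has $\sigma w_\zeta^t\ge\alpha^2(P_\sigma-\Delta)$. Call such a state a \emph{source}. By \eqref{eq:walk} and \eqref{eq:transport}, any walk of length at most $nm$ from a source that ends by time $T_H$ ends in a heavy mark, because
\[
\alpha^{nm+2}(P_\sigma-\Delta)-\Delta\ge2\kappa P_\sigma-2\Delta\ge\kappa P_\sigma .
\]

\emph{Step 1: heavy marks join every chase.}
Let $a_0<\dots<a_m$ be consecutive terms of a trace on a cycle $C$ based at $v$. Suppose that they have depth $n$ and lie in $[T_0,T_H]$. We claim that $(a_{m-2},a_m]$ contains heavy marks at $v$ of both signs.

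Take a source of the desired sign at time $a_0$, and walk from it to $v$ along at most $n$ links. By \eqref{eq:trace}, the arrival time lies in $[a_0,a_{n^2}]=[a_0,a_{m-2}]$. Now make laps around $C$ until the time first exceeds $a_{m-2}$. After $j$ laps the time is at least $a_{2j}$, so at most $\lfloor m/2\rfloor$ laps are needed. The final time is at most $F_C(a_{m-2})=a_m$, and the whole walk has at most $n+nm/2\le nm$ links. This proves the claim.

If $h<h'$ are the two heavy marks, then $F_C(h)\ge a_m\ge h'$, and $F_C(h)\ne h'$ because the signs differ. So they form a chase of depth $H$ on $C$.

\emph{Step 2: a period in which no new cycle acquires a chase.}
Let $\A_j$ be the set of cycles that carry a chase of depth $D_0$ starting in $[T_0,T_j]$. Following at most one link from a positive source at time $T_0$ gives a heavy positive mark at a node, at a time $t\le T_1$. A negative source at time $t$ is also heavy. Lemma \ref{lem:chase}, applied to $U=\N$ and the family of all cycles, shows that $\A_L\ne\emptyset$. Two consecutive sets in the chain $\A_L\subseteq\A_{2L}\subseteq\dots\subseteq\A_{(\nu+1)L}$ must therefore coincide. Fix $k\le\nu L$ with
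\[
\A:=\A_k=\A_{k+L}\ne\emptyset .
\]

By Step 1 and \eqref{eq:trace}, each cycle of $\A$ carries a chase of depth $H$ starting in $[T_0,T_{k+nm}]$. Fix one such chase for each cycle. Up to the index $n(k+L)+1\le3n\nu L$, the terms of its trace have depth $H-3n^2\nu L\ge H/2$. By \eqref{eq:trace}, the last of these terms is later than $T_{k+L}$. Only these terms are used below.

\emph{Step 3: a set that drains slowly.}
Let $g$ be the smallest length of a cycle in $\A$. We claim that there is a set $U$, connected by the cycles outside $\A$, with
\begin{equation}\label{eq:U}
\rho(U)^{g/2}\ge\gamma .
\end{equation}
For $\gamma=\gcyc$ this follows from \eqref{eq:gamma}. Let $\G$ be undirected and $\gamma=\gcut$. If $g>2$, the cycles of length two connect $U=\N$, and $\rho(\N)=1$.

Suppose then that $g=2$, and put $t^*=T_{k+L}$. Color each node by the sign of its last mark of depth one at or before $t^*$, and arbitrarily if it has none. Consider a cycle of $\A$ with links $e=(i,j)$ and $f=(j,i)$, and let $(a_r)$ be its trace, based at $i$. For $r\ge1$, Lemma \ref{lem:order}(a), applied at $j$ and at $i$, gives
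\[
a_{r+1}=F_f(F_e(a_{r-1}))\le F_e(a_r)\le a_{r+1}.
\]
Thus $F_e(a_r)=a_{r+1}$. Choose $r\ge2$ with $a_r\le t^*<a_{r+1}$. Since $a_r=F_e(a_{r-1})$, the marks $(i,a_r)$ and $(j,a_r)$ have opposite signs, and $F_e(a_r)=F_f(a_r)=a_{r+1}>t^*$. By Lemma \ref{lem:order}(a), neither node has a mark of depth one and of the other sign in $(a_r,t^*]$. Hence $i$ and $j$ have different colors.

In particular both colors occur, so one color class $S$ has $\rho(S)\ge\gcut$. Some component $U$ of the subgraph induced on $S$ has $\rho(U)=\rho(S)$. It is connected by the cycles of length two inside it, and none of these belongs to $\A$. This proves the claim.

\emph{Step 4: cancellation in each half of a lap.}
Write $\rho=\rho(U)$, and let $u\in U$ be the node given by Lemma \ref{lem:wait}. Take a cycle of length $g$ in $\A$, with base $v$ and trace $(a_r)$, and a walk $W$ from $v$ to $u$ with $|W|\le n$. Put
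\[
R=\lfloor L/(2n)\rfloor,\qquad J=1+n(D_1+n).
\]
We use only indices up to $m+2R+J$. These are within the range of Step 2, and by \eqref{eq:trace},
\begin{equation}\label{eq:range}
a_{m+2R+J}\le\Phi^{Rg+O(1)}(a_0)\le T_{k+L}.
\end{equation}

Let $m\le r<m+2R$, and let $\sigma_r$ be the sign of $a_r$. Step 1, applied to $a_{r+1-m},\dots,a_{r+1}$, gives a heavy mark $h_r$ at $v$ of sign $\sigma_r$ with $a_{r-1}<h_r<a_{r+1}$. Put $h_r'=F_W(h_r)$. By Lemma \ref{lem:order}(a),
\begin{equation}\label{eq:between}
F_W(a_{r-1})<h_r'<F_W(a_{r+1}).
\end{equation}
These three times are marks of depth $D_1$ at $u$. Let $h_r''$ be the first time after $h_r'$ at which $u$ has a mark of sign $-\sigma_r$ and depth $D_1$, and let $\ell_r=h_r''-h_r'$. Then $h_r''\le F_W(a_{r+1})$, so \eqref{eq:trace} gives $\Phi^{D_1}(h_r'')\le a_{r+J}$. We claim that
\begin{equation}\label{eq:halflap}
\Delta(a_{r-1},a_{r+J})\ge\alpha^{D_1+n+2}\kappa\,P_{\sigma_r}\,\rho^{\ell_r}.
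\end{equation}
By \eqref{eq:walk} and Lemma \ref{lem:wait}, some $\xi\in\widehat U$ has $\pi(v,h_r;\xi,h_r'')\ge\alpha^{n+2}\rho^{\ell_r}$. If \eqref{eq:halflap} failed, then by \eqref{eq:depth} the pair $(\xi,h_r'')$ would be a mark of sign $\sigma_r$ and depth $D_1$. Lemma \ref{lem:chase}, applied to this mark and $(u,h_r'')$, would give a chase of depth $D_0$ on a cycle outside $\A$, starting in $[T_0,T_{k+L}]$. This contradicts $\A=\A_{k+L}$.

\emph{Step 5: summing over the laps.}
The $2R$ intervals $[h_r',h_r'')$ are pairwise disjoint. For two indices with the same sign, this follows from \eqref{eq:between} and $h_r''\le F_W(a_{r+1})$. For indices $r,q$ with opposite signs, we have $h_r'\ne h_q'$, and $h_r'<h_q'$ implies $h_r''\le h_q'$ by the definition of $h_r''$.

All these intervals lie in $[a_0,\Phi^{Rg+O(1)}(a_0)]$. Applying \eqref{eq:timing} with the index $j$ for which $T_j\le a_0<T_{j+1}$, we get
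\[
\sum_r\ell_r\le(Rg+O(1))\,b .
\]
Since $R$ is at least a positive constant times $b$, the mean of the $\ell_r$ is at most $gb/2+O(1)$.

Each interval $[a_q,a_{q+1}]$ lies in at most $J+1$ of the intervals $[a_{r-1},a_{r+J}]$, and exactly half of the signs $\sigma_r$ are positive. We sum \eqref{eq:halflap} and use the inequality of arithmetic and geometric means. With $c_1=\alpha^{D_1+n+2}\kappa/(J+1)$, this gives
\[
\Delta\ge c_1\sum_rP_{\sigma_r}\rho^{\ell_r}
\ge2c_1R\sqrt{PQ}\,\rho^{gb/2+O(1)}
\ge c\,b\,\gamma^b\sqrt{PQ},
\]
where the last step uses \eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Fix a schedule with $\lambda_k\le\Lambda_k$ for all large $k$. Adding a constant to $\Lambda$ does not affect the divergence of the series, so we may assume $\Lambda_k\ge\max\{\lambda_k,nb_0\}$ for all $k$.

Suppose that some $z_i^t$ does not converge to $\bar x$. After changing the sign of $\mathbf x^0$ if necessary, we can choose
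\[
\bar x<\theta<\theta'<\limsup_{t\to\infty}z_i^t .
\]
Take $\mathbf w^t=\bm\phi_x^t-\theta\bm\phi_y^t$. Then $Q^t-P^t=n(\theta-\bar x)>0$ for all $t$. In this proof, constants may depend on $\G$, $\mathbf x^0$, $\theta$ and $\theta'$. Let $K$ be a power of two, and put $b=\Lambda_{2K}/n$, so that $\lambda_k\le nb$ for $k\le2K$.

We first bound $P^t$ from below for $t\le\mu_{2Kn}$. At time $\mu_{kn}$ some state has $y$-mass at least $\alpha$. By \eqref{eq:walk}, each node $j$ then has $y_j^s\ge\alpha^{n+1}$ at some time $s\in[\mu_{kn},\mu_{(k+1)n}]$. Since $y_j^0=1$ and $y_j^{s+1}\ge\alpha y_j^s$, it follows that $y_j^t\ge\alpha^{n+1+2nb}$ for all $t\le\mu_{2Kn}$. A link with nonzero $y$-mass holds at least one share sent by a node, so its $y$-mass is at least $\alpha^{n+2+2nb}$. A link with zero $y$-mass has zero $x$-mass.

The vector $\bm\phi_x^t-\theta'\bm\phi_y^t$ has a positive entry at every time, because once it is nonpositive it stays so. In such a state, the entry of $\mathbf w^t$ exceeds $\theta'-\theta$ times the $y$-mass, which is nonzero. Therefore
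\begin{equation}\label{eq:floor}
P^t\ge(\theta'-\theta)\,\alpha^{n+2+2nb}\qquad\text{for }t\le\mu_{2Kn}.
\end{equation}

Next put $T_j=\Phi^j(\mu_{Kn})$ for $0\le j\le Kn$. These times are at most $\mu_{2Kn}$. If $\mu_{(q-1)n}\le T_j<\mu_{qn}$ and $j+l\le Kn$, then $T_{j+l}\le\min\{\mu_{qn+l},\mu_{2Kn}\}$, and hence
\[
T_{j+l}-T_j\le(1+\lceil l/n\rceil)\,nb\le(l+2n)b .
\]
So Lemma \ref{lem:window} applies to each of the $\lfloor Kn/(2H)\rfloor$ consecutive windows $[T_0,T_{2H}]$, $[T_{2H},T_{4H}],\dots$

Call $K$ \emph{good} if $\gamma^b\ge K^{-3/2}$. For good $K$ we have $b=O(\log K)$. A window whose cancellation is at least the first term in \eqref{eq:window} multiplies $P^t$ by at most $1-\gamma^{b/2}$. By \eqref{eq:floor}, the number of such windows is
\[
O(b\gamma^{-b/2})=O(K^{3/4}\log K)=o(K/b).
\]
Each of the other windows decreases $\sqrt{P^t}$ by at least
\[
\frac{c\,b\,\gamma^b\sqrt{PQ}}{2\sqrt P}\ge\frac c2\,b\,\gamma^b\sqrt{n(\theta-\bar x)} .
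\]
Thus there is $c'>0$ such that, for all large good $K$,
\begin{equation}\label{eq:dyadic}
\sqrt{P^{\mu_{Kn}}}-\sqrt{P^{\mu_{2Kn}}}\ge c'K\gamma^{\Lambda_{2K}/n}.
\end{equation}
By Cauchy's condensation test, the sum of $K\gamma^{\Lambda_{2K}/n}$ over all powers of two diverges. The values of $K$ that are not good contribute at most $\sum_j2^{-j/2}<\infty$. Hence the right sides of \eqref{eq:dyadic} have an infinite sum, whereas the left sides sum to at most $\sqrt{P^0}$. This is a contradiction.
\end{proof}

\section{Non-Convergence}\label{sec:non}

We now construct schedules that keep two streams of mass apart. A \emph{layering} of $\G$ is a partition of $\N$ into $g\ge2$ nonempty sets $S_p$, indexed modulo $g$, such that every link leaving $S_p$ enters $S_{p+1}$. With two layers, the construction repeatedly swaps their contents, in the spirit of the example of Bertsekas and Tsitsiklis \cite[Chapter 7, Example 1.2]{bt}. With more layers, it also lets mass that has fallen behind catch up with its stream.

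\begin{proposition}\label{prop:non}
Suppose that $\G$ has a layering with $g$ layers, and that $c_0\ge1$ and $\rho\in(0,1)$ are such that all column sums of $(\mathbf A_{S_p})^t$ are at most $c_0\rho^t$, for all $p$ and all $t\ge0$. If an envelope satisfies $\sum_k\rho^{g\Lambda_k/(2n)}<\infty$, then $\G$ does not tolerate it. Convergence fails even on a schedule in which all nodes are always awake.
\end{proposition}

\begin{proof}
We choose the blocks, then the schedule, and then follow two tokens.

\emph{The blocks.} Put $\epsilon=\rho^{g/2}$, let $B\ge2$ be a large integer, and define
\[
\tilde b_j=\max\{B,\lfloor\Lambda_{\lceil j/n\rceil}/n\rfloor\},\qquad
b_j=\min_{1\le i\le j}(\tilde b_i+j-i).
\]
Then $B\le b_j\le b_{j+1}\le b_j+1$. Since $\Lambda_k\to\infty$, we have $\lambda_k\le\Lambda_k$ for all large $k$. By dominated convergence,
\begin{equation}\label{eq:small}
\sum_j\epsilon^{b_j}\le\frac1{1-\epsilon}\sum_j\epsilon^{\tilde b_j}\longrightarrow0
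\qquad\text{as }B\to\infty .
\end{equation}
Cut the blocks in halves by setting $\tau_{2j}=\mu_j$ and $\tau_{2j+1}=\mu_j+\lfloor b_{j+1}/2\rfloor$ for $j\ge0$. Put $\tau_r=0$ for $r<0$. Each half-block has length at least $\lfloor B/2\rfloor$, and is at most one longer than its predecessor.

\emph{The schedule.} All nodes are always awake, and the links inside a layer always deliver. The links from $S_p$ to $S_{p+1}$ fail in iteration $t$ exactly when
\begin{equation}\label{eq:gate}
\tau_r\le t\le\tau_{r+2}-2\quad\text{for some integer } r\equiv2p\pmod g .
\end{equation}
For $s\ge0$, the iteration $t=\tau_{s+1}-1$ can satisfy these inequalities only with $r=s$. The integers $2j$ and $2j+1$ are not both congruent to $2p$, so every link delivers in every block.

Regard a link as part of the layer of its sender. At time $t$, give $S_p$ the color $(-1)^q$, where $q$ is the integer with $\tau_{2p+qg}\le t<\tau_{2p+(q+1)g}$. Replacing $p$ by $p+g$ changes $q$ by two, so the color is well defined.

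\emph{The tokens.} Let $(p,q)$ be either $(0,0)$ or $(\lfloor g/2\rfloor,-1)$, and start a token at a node of $S_p$ at time $0$. Its \emph{stage} $j\ge0$ is its stay in $S_{p+j}$ after $j$ changes of layer. We associate with this stage the index $r=2(p+j)+qg$, which is $0$ or $-1$ for $j=0$.

Let $E_j$ be the time at which stage $j$ begins, and let $X_j-1$ be the iteration in which the token picks a link to the next layer. Given the past up to time $E_j$, the probability of $X_j>t$ is at most $c_0\rho^{t-E_j}$, for every integer $t$.

Call the stage \emph{punctual} if $X_j\le\tau_{r+g}$. The links to the next layer fail in the iterations $[\tau_r,\tau_{r+2}-2]$ and deliver in the iterations $[\tau_{r+2}-1,\tau_{r+g}-1]$. By induction, as long as the stages are punctual,
\begin{equation}\label{eq:lindley}
\tau_r\le E_j,\qquad E_{j+1}=\max\{X_j,\tau_{r+2}\}\le\tau_{r+g}.
\end{equation}
This is a form of Lindley's waiting-time recursion \cite{lindley}. It shows that a token whose stages are all punctual is always in a layer of color $(-1)^q$.

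Let $\Omega_j$ be the event that all stages before $j$ are punctual. We claim that, for $B$ large,
\begin{equation}\label{eq:tail}
\Pr(\Omega_j,\ X_j>t)\le2c_0\,\rho^{t-\tau_r}\qquad\text{for all integers }t .
\end{equation}
This holds for $j=0$, because then $E_0=\tau_r=0$. Assume it for $j$, and put $\beta=\tau_{r+2}-\tau_r\ge\lfloor B/2\rfloor$. The bounds on the half-blocks give $\tau_{r+g}-\tau_{r+2}\le g(\beta+g)$. On $\Omega_{j+1}$, either $E_{j+1}=\tau_{r+2}$, or $E_{j+1}=X_j=s$ for some $s\in(\tau_{r+2},\tau_{r+g}]$. Therefore
\begin{align*}
\Pr(\Omega_{j+1},\ X_{j+1}>t)
&\le c_0\rho^{t-\tau_{r+2}}+\sum_{s=\tau_{r+2}+1}^{\tau_{r+g}}2c_0\rho^{s-1-\tau_r}\cdot c_0\rho^{t-s}\\
&\le c_0\rho^{t-\tau_{r+2}}\bigl(1+2c_0\,g(\beta+g)\rho^{\beta-1}\bigr).
\end{align*}
For $B$ large, the last factor is at most $2$ for all $\beta\ge\lfloor B/2\rfloor$. This proves \eqref{eq:tail}.

For $r\ge0$ we have $\tau_{r+g}-\tau_r\ge g(b_{\lfloor r/2\rfloor+1}-1)/2$, and for $r=-1$ we have $\tau_{r+g}-\tau_r\ge\lfloor B/2\rfloor$. Take $t=\tau_{r+g}$ in \eqref{eq:tail} and sum over the stages. The probability that some stage is not punctual is at most
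\[
2c_0\Bigl(\rho^{\lfloor B/2\rfloor}+\epsilon^{-1}\sum_j\epsilon^{b_j}\Bigr).
\]
By \eqref{eq:small}, we can fix $B$ so that this is at most $1/4$.

\emph{The initial values.} Give the value $1$ to the starting node of the first token, $-1$ to that of the second, and $0$ to all other nodes. Then $\bar x=0$, and at every time the layers of color $+1$ hold total $x$-mass at least $3/4-1/4=1/2$.

Suppose that $z_i^t\to0$ for all $i$. Since no state has $y$-mass above $n$, the $x$-mass of every node tends to zero. So does that of every link, because a link holds only shares sent since its last delivery, and the ratio of each share is an estimate of its sender. This contradicts the bound $1/2$.
\end{proof}

\section{Sharp Growth Conditions}\label{sec:sharp}

We can now state the main theorem. The \emph{directed ring} is the graph consisting of one cycle through all $n$ nodes.

\begin{theorem}\label{thm:main}
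For every $n\ge2$ and every envelope $\Lambda$, the following are equivalent.
\begin{itemize}
\item[(a)] Every strongly connected graph with $n$ nodes tolerates $\Lambda$.
\item[(b)] The directed ring with $n$ nodes tolerates $\Lambda$.
\item[(c)] $\sum_k2^{-\Lambda_k/2}=\infty$.
\end{itemize}
In particular, under Assumption \ref{as}, Algorithm \ref{alg} converges to the average whenever $\lambda_k\le2\log_2(k+T)$ for some $T\ge0$ and all large $k$.
\end{theorem}

What remains is to compare an arbitrary graph with the ring. We use two known results on directed graphs with $n$ nodes, no self-loops, and all out-degrees equal to $d\ge1$. Such a graph has a cycle of length at most $2n/(d+1)$ (Chv\'atal and Szemer\'edi \cite{cs}; see also \cite[Theorem 1.3]{aharoni}). If $d=2$, it has a cycle of length at most $\lceil n/2\rceil$ (Caccetta and H\"aggkvist \cite{ch}).

\begin{lemma}\label{lem:graph}
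If $\G$ is not the complete graph on three nodes, then $\gcyc\ge2^{-n/2}$.
\end{lemma}

\begin{proof}
Suppose that $\rho_g<2^{-n/g}$ for some $2\le g\le n$, and put $d=\lfloor2^{n/g}\rfloor\ge2$. Partition $\N$ into the components of the graph formed by the cycles of length less than $g$. Every nonempty subset $U$ of a component has $\rho(U)\le\rho_g<1/d$.

It follows that some node of $U$ has at least $d$ out-neighbors outside $U$. Indeed, if a node has $p$ out-neighbors in $U$ and $q\le d-1$ outside, its column of $\mathbf A_U$ sums to $(1+p)/(1+p+q)\ge1/d$. If this held for all nodes of $U$, we would have $\rho(U)\ge1/d$.

Start with $U$ equal to a component. Choose such a node, keep $d$ of its links leaving $U$, delete the node from $U$, and repeat until $U$ is empty. Do this for every component. The kept links form a graph on $\N$ with all out-degrees equal to $d$. Inside a component they point to nodes deleted earlier, so they form no cycle there. Every cycle of length less than $g$ lies inside a component. Hence all cycles of kept links have length at least $g$.

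If $d\ge3$, the first result quoted above gives $n/g\ge(d+1)/2\ge\log_2(d+1)$. If $d=2$ and $g\ge3$, the second gives $n/g\ge2-1/g\ge5/3>\log_23$. Both contradict $2^{n/g}<d+1$. Finally, if $d=g=2$, then $2^{n/2}<3$, so $n\le3$. All out-degrees are at least two, so $\G$ is the complete graph on three nodes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (a) implies (b). The ring has a layering into $g=n$ single nodes, with $\rho=1/2$ and $c_0=1$, so Proposition \ref{prop:non} shows that (b) implies (c).

Assume (c). If $\G$ is the complete graph on three nodes, it is undirected and $\gcut=2/3>2^{-3/2}$. Otherwise $\gcyc\ge2^{-n/2}$ by Lemma \ref{lem:graph}. In both cases Proposition \ref{prop:conv} is available with some $\gamma\ge2^{-n/2}$, and (c) implies $\sum_k\gamma^{\Lambda_k/n}=\infty$. This gives (a).
\end{proof}

The theorem also settles the lower-order terms. An envelope equal to $2\log_2k+a\log_2\log_2k$ for large $k$ is tolerated by all graphs if $a\le2$, and is not tolerated by the ring if $a>2$.

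A particular graph may tolerate much faster growth than the ring. For the following two classes, Propositions \ref{prop:conv} and \ref{prop:non} match graph by graph.

\begin{theorem}\label{thm:exact}
Let $\Lambda$ be an envelope.
\begin{itemize}
\item[(a)] An undirected graph tolerates $\Lambda$ if and only if $\sum_k\gcut^{\Lambda_k/n}=\infty$.
\item[(b)] Suppose that all cycle lengths of $\G$ are multiples of some $g\ge2$, and that the cycles of length $g$ connect $\N$. Then $\G$ tolerates $\Lambda$ if and only if $\sum_k(d_{\min}+1)^{-g\Lambda_k/(2n)}=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Sufficiency is Proposition \ref{prop:conv}. For necessity, a set $S$ attaining $\gcut$ and its complement form a layering with $g=2$. Each $\mathbf A_U$ is a symmetric matrix times a positive diagonal matrix, so it is similar to a symmetric matrix, and the entries of $(\mathbf A_U)^t$ are $O(\rho(U)^t)$. Hence Proposition \ref{prop:non} applies with $\rho=\gcut$.

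(b) We have $\rho_{g'}=1/(d_{\min}+1)$ for $g'\le g$, and $\rho_{g'}=1$ for $g'>g$. Thus $\gcyc=(d_{\min}+1)^{-g/2}$, and Proposition \ref{prop:conv} gives sufficiency. Grouping the nodes by their distance modulo $g$ from a fixed node gives a layering with no links inside a layer. The matrices $\mathbf A_{S_p}$ are then diagonal, so Proposition \ref{prop:non} applies with $c_0=1$ and $\rho=1/(d_{\min}+1)$.
\end{proof}

For example, the complete graph has $\rho(S)=|S|/n$, and hence $\gcut=\lceil n/2\rceil/n$. An undirected bipartite graph has $\gcut=1/(d_{\min}+1)$. So on every tree, and on every complete graph of even order, the critical growth is $\Lambda_k=n\log_2k$. Part (b) covers the directed torus $\mathbb Z_g^d$, where the critical growth is $\Lambda_k=(2n/g)\log_{d+1}k$.

\section{Conclusion}\label{sec:end}

We found the exact condition on a nondecreasing bound for the intercommunication intervals under which robust asynchronous push-sum is guaranteed to compute the average on all networks of a given size. The critical growth of $\lambda_k$ is $2\log_2k$, and the directed ring attains it. We also found the exact condition for each undirected network and for a class of periodic directed networks.

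For an arbitrary fixed directed graph, Proposition \ref{prop:conv} gives a sufficient condition that we have not shown to be necessary, and the exact condition remains open. The constants in Lemma \ref{lem:window} depend heavily on the graph, and improving them would be a first step towards useful finite-time bounds.

\end{document}
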